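# Explaining Every Component of a Mixture Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fleissner, Zarvandi and Ghoshdastidar (UAI 2026) approximate a mixture of $K$ distributions by an axis-aligned decision tree with $K$ leaves, and bound its clustering cost in terms of an explainability-to-noise ratio $q$. We ask what such a tree can guarantee to its *worst* explained component. The answer is a staircase. As $q$ decreases, the fraction of every component that can be kept in its own leaf passes through the values $1,\frac12,\frac13,\dots$. In fixed dimension $d$, the drop from $\frac1s$ to $\frac1{s+1}$ occurs at $q\asymp K^{\beta_s}$, where $1/\beta_s=\sum_{i=1}^s\frac d{d-i}$. In unrestricted dimension it occurs at $K^{1/s}$, up to logarithmic factors. The usual convention that each leaf contains its own mean changes the values to $1,\frac12,\frac14,\dots$ for independent coordinates, and to $1,\frac12,0$ for correlated ones. Our guarantees hold for all subexponential mixtures, and the matching examples are Gaussian. In high dimension, random means already produce the staircase.

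## 1 Introduction

In explainable clustering, as introduced by Moshkovitz et al. (2020), each of $K$ clusters is described by one leaf of a decision tree with cuts $x_j\le\theta$. The tree is judged by its clustering cost relative to an unconstrained clustering. For $K$-medians, this price of explainability is $\Theta(\log K)$ in the worst case (Makarychev and Shan, 2023; Gupta et al., 2023). Fleissner et al. (2026) move the problem to mixture models with light tails. They assume that any two means differ by at least $q$ noise units along some axis, and show that their algorithm MMDT has price close to $1$ once $q$ is a large multiple of $K\log K$.

The price is an average, and a single component has little influence on it. An explanation, however, is read one leaf at a time. Someone who is shown the rule for component $k$ expects a good share of that component to satisfy it. This requirement appears in the work of Fleissner et al. as a hypothesis: their lower bound concerns trees that send at least half of each component to the correct leaf. When do such trees exist? More generally, *how much of every component can a tree with $K$ leaves retain?*

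**Contributions.** We determine the limiting answer for every fixed dimension and, up to logarithmic factors in $q$, for unrestricted dimension (Theorem 9). For example, let the dimension be unrestricted and $q=K^\beta$, where $1/\beta$ is not an integer. Then the optimal guarantee tends to
$$\frac1{\lceil1/\beta\rceil}.$$
In particular, the threshold for retaining about half of every component is near $\sqrt K$.

Fleissner et al. also note that placing each mean in its own leaf is a convention that could be dropped. We determine what it costs. At $q=K^{0.4}$, a tree can always retain about a third of every component. Under the convention, the guarantee is a quarter for independent coordinates and zero for general Gaussians.

**Related Work.** The closest work is Fleissner et al. (2026), whose model we adopt. Their error bound is informative only when $q$ is at least of order $K$. Our first step, at $K^{1-1/d}$, is the largest-gap phenomenon behind the $K$-centers bounds of Laber and Murtinho (2021). Point sets with no gap on any axis also drive the lower bounds of Gamlath et al. (2021) and Fleissner et al. (2026). We nest such sets. To our knowledge, the later steps and their heights are new.

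Our algorithm first builds a binary space partition of a family of cubes. Earlier work bounds the total number of fragments (Paterson and Yao, 1990; de Berg, 2000) or the number of objects left uncut (Pach and Tardos, 2000; de Berg et al., 2026). We need to bound the number of fragments of each object. This is close to the secluded partitions of Vander Woude et al. (2022), in which every small ball meets at most $d+1$ cells, but we have only $K$ cubes to protect.

Two techniques are borrowed. Passing a center near a cut to both children appears in Indyk (2001) and Makarychev and Shan (2022). Exponentially distributed thresholds come from low-diameter decompositions (Bartal, 1996), where memorylessness is also used to bound the number of clusters that meet a ball (Miller et al., 2015).

## 2 Problem Setup and Definitions

### 2.1 Data Model

Let $\nu=\sum_{k=1}^Kp^{(k)}\nu^{(k)}$ be a mixture on $\mathbb R^d$ with $K\ge2$, where $\nu^{(k)}$ is symmetric about its mean $\mu^{(k)}$. As in the analysis of MMDT, all components have the same mean absolute deviation along a given axis. We rescale the axes so that these deviations equal $1$. The explainability-to-noise ratio then becomes
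$$\mathrm{ENR}(\nu)=\min_{k\ne l}\|\mu^{(k)}-\mu^{(l)}\|_\infty .$$

**Assumption 1 (Subexponential tails).** For fixed constants $c_1\ge3$ and $0<c_2\le1$, all $k,j$ and all $t>0$,
$$\mathbb P_{x\sim\nu^{(k)}}\big(|x_j-\mu_j^{(k)}|>t\big)\le c_1e^{-c_2t}.$$

Any pair of tail constants can be weakened to this range. The range admits $Z\sim\mathcal N(0,\pi/2)$, which has $\mathbb E|Z|=1$, density at most $1/\pi$, and $\mathbb P(|Z|>t)\le e^{-t^2/\pi}\le3e^{-t}$. By a *spherical* component we mean $\mathcal N(\mu^{(k)},\frac\pi2I)$.

### 2.2 Problem Statement

A *$K$-tree* is a binary tree with cuts $x_j\le\theta$ and $K$ leaves, labeled bijectively by $[K]$. The *cell* of a node is the set of points routed to it, and $B_k$ is the cell of leaf $k$. The tree is *anchored* if $\mu^{(k)}\in B_k$ for all $k$. The algorithms IMM (Moshkovitz et al., 2020), Random Coordinate Cut and MMDT all return anchored trees.

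**Definition 2 (Recall).** The recall of a $K$-tree is $\mathrm{Rec}(T,\nu)=\min_k\nu^{(k)}(B_k)$. The best possible guarantee is
$$R_d(K,q)=\inf_\nu\,\sup_T\,\mathrm{Rec}(T,\nu),$$
where $\nu$ ranges over the mixtures above with $\mathrm{ENR}(\nu)\ge q$. We write $A_d(K,q)$ if $T$ must be anchored, and $A_d^{\rm ind}(K,q)$ if in addition every component has independent coordinates. For $d=\infty$, the infimum also ranges over all finite dimensions.

The mixing weights play no role in these quantities.

### 2.3 Critical Exponents

**Definition 3 (Critical exponents).** For $1\le s<d<\infty$, let
$$\beta_s(d)=\Big(\sum_{i=1}^s\frac d{d-i}\Big)^{-1}.$$
We also set $\beta_d(d)=0$ and $\beta_s(\infty)=1/s$.

These exponents come from a recursion. A cut through $K$ tightly packed components passes close to about $K^{1-1/d}/q$ means. Those means may in turn be tightly packed inside the hyperplane of the cut, where they form an instance of dimension $d-1$. The exponent $\beta_s(d)$ marks the point at which about one mean is left after $s$ rounds.

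## 3 Proposed Algorithm

We replace each component by a cube $Q_k=\mu^{(k)}+[-w,w]^d$ that carries most of its mass. A node *splits* $Q_k$ if the cells of both its children meet $Q_k$. A cube that is split $n$ times meets exactly $n+1$ leaves.

**Definition 4 (Dissection).** A finite tree, with any number of leaves, is an *$s$-dissection* if

1. every leaf meets at most one cube;
2. every cube is split at most $s-1$ times;
3. no root-to-leaf path splits the same cube twice along the same axis.

> **Algorithm 1: Dissect and Prune**
>
> 1. Build an $s$-dissection with Rule A or Rule B below.
> 2. For each $k$, mark the leaf of largest $\nu^{(k)}$-mass among those that meet $Q_k$. For an anchored tree, mark the leaf containing $\mu^{(k)}$ instead.
> 3. While some node has a child with no marked leaf in its subtree, replace that node by its other child.

To state the rules, rescale so that $w=1$. The means are then at $\ell_\infty$-distance at least $\Delta=q/w$ from each other.

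**Rule A (fixed dimension).** Enclose all cubes in one large cube. Repeatedly take a longest side among all current boxes and cut it in its middle third, until all sides are shorter than $\Delta/2$. Choose each threshold away from nearby parallel cuts, and so that for every $i$, few cubes receive their $i$-th split. Appendix A gives the exact conditions.

**Rule B (any dimension).** Let $N(t)$ index the cubes that meet the cell of $t$. While some leaf $t$ has $|N(t)|\ge2$, do the following.

1. Choose an axis on which the means in $N(t)$ span a length of at least $\Delta$. Let $a$, $m$, $b$ be their minimum, a median and their maximum on this axis.
2. Draw an exponential variable $E$ with rate $\lambda=4\ln(4sK)/\Delta$.
3. Cut at $\theta=a+4+E$ if $m-a\ge\Delta/2$, and at $\theta=b-4-E$ otherwise.
4. Abort if $E\ge\Delta/4$, or if some cube has now been split $s$ times.

**Lemma 5 (Existence of dissections).** *Let $d\ge2$ and $s\ge1$.*

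*(A) If $s\le d$ and $\Delta>D_dK^{\beta_s(d)}$, then Rule A yields an $s$-dissection. The constant $D_d$ depends only on $d$.*

*(B) If $\Delta\ge22\,(2K)^{1/s}\ln(4sK)\log_2(2K)$, then Rule B makes at most $sK$ draws and yields an $s$-dissection with probability at least $1/4$.*

The proof is in Appendix A.

**Remark 6 (Connection to MMDT).** MMDT minimizes the mass lost at the current node, without regard to which components have already lost mass. Rules A and B control how often the same component is cut. Algorithm 1 also postpones the decision about which side of a cut represents a component.

## 4 Theoretical Analysis

For $\eta\in(0,1)$, write $w_n=c_2^{-1}\ln(c_1n/\eta)$.

**Theorem 7 (Guaranteed recall).** *Let $\nu$ satisfy Assumption 1 with $\mathrm{ENR}(\nu)\ge q$. Suppose that either*

*(A) $s\le d$ and $q>D_d\,w_d\,K^{\beta_s(d)}$, or*

*(B) $q\ge22\,w_{K^2}\,(2K)^{1/s}\ln(4sK)\log_2(2K)$.*

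*Then Algorithm 1 yields a $K$-tree with recall at least $(1-\eta)/s$. If $s\le2$, or if the components have independent coordinates, its anchored version has recall at least $2^{1-s}-\eta$.*

The proof is in Appendix B. The next result shows that neither the values nor the exponents can be improved.

**Theorem 8 (Hard mixtures).** *Let $r\ge1$, $\delta\in(0,1]$ and $q\ge6(r+1)$. Suppose that either $r<d<\infty$ and $K\ge C_d(q/\delta)^{1/\beta_r(d)}$, where $C_d$ depends only on $d$, or that $d=\infty$ and $K\ge(4q/\delta)^r$. Then*
$$R_d(K,q)\le\frac1{r+1}+\delta,\qquad A_d^{\rm ind}(K,q)\le\Big(\frac12+\delta\Big)^r,$$
*and $A_d(K,q)\le\delta$ if $r\ge2$. The first two bounds hold for spherical components, and the third for Gaussians with a common covariance matrix.*

The proof is in Appendix C. The first bound is the delicate one. An unanchored tree can cut through a flat group of components and distribute their labels between the two sides in any way it likes, so following a single path is not enough. We track the total mass available to the group across all branches. The argument also covers the two-sided interval cuts used for kernel clustering by Fleissner et al. (2024, 2026), so those cuts do not improve the first bound.

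**Theorem 9 (The staircase).** *Fix $d\in\{2,3,\dots,\infty\}$ and an integer $1\le s\le d$. Let $K\to\infty$, and let $q=q(K)$ satisfy*
$$q/K^{\beta_s(d)}\to\infty\qquad\text{and, if }s\ge2,\qquad q/K^{\beta_{s-1}(d)}\to0 .$$
*For $d=\infty$, strengthen the first condition to $q/(K^{1/s}\ln^3K)\to\infty$. Then*
$$R_d(K,q)\to\frac1s,\qquad A_d^{\rm ind}(K,q)\to2^{1-s},\qquad A_d(K,q)\to\begin{cases}1/s,&s\le2,\\0,&s\ge3.\end{cases}$$

*Proof.* Fix $\eta$ and $\delta$. For large $K$, Theorem 7 applies, and for $s\ge2$ so does Theorem 8 with $r=s-1$. Use $A_d\le A_d^{\rm ind}$ and let $\eta,\delta\to0$. $\square$

| $s$ | $\beta_s(2)$ | $\beta_s(3)$ | $\beta_s(4)$ | $\beta_s(\infty)$ | $R_d$ | $A_d^{\rm ind}$ | $A_d$ |
|---|---|---|---|---|---|---|---|
| 1 | 1/2 | 2/3 | 3/4 | 1 | 1 | 1 | 1 |
| 2 | 0 | 2/9 | 3/10 | 1/2 | 1/2 | 1/2 | 1/2 |
| 3 | | 0 | 3/22 | 1/3 | 1/3 | 1/4 | 0 |
| 4 | | | 0 | 1/4 | 1/4 | 1/8 | 0 |

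*Table 1: The first four steps. The limits on the right hold for $q$ between $K^{\beta_s}$ and $K^{\beta_{s-1}}$.*

**Remark 10 (Small ratios).** For $\ln^4K\le q\le K$ and large $K$,
$$R_\infty(K,q)=\Theta\Big(\frac{\ln q}{\ln K}\Big).$$
To see this, use Theorem 7(B) with $\eta=\frac12$ and $s=\lceil5\ln(2K)/\ln q\rceil$. Then use Theorem 8 with $\delta=1/q$ and $r=\lfloor\ln K/\ln(4q^2)\rfloor$, the case $r=0$ being trivial. At $q=\ln^4K$, unanchored trees therefore guarantee recall $\Theta(\ln\ln K/\ln K)$, while anchored trees guarantee only $K^{-\Omega(1/\ln\ln K)}$.

**Remark 11 (Average error).** Claim 3 in Appendix A, applied with $n=1$, shows that a successful run of Rule B splits any given cube with probability $O(\lambda\ln K)$. For $q=K^\beta$ with any fixed $\beta>0$, the overall error rate can thus be made to vanish. The error rate does not reveal the staircase.

## 5 Extension to Random Mixtures

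The mixtures of Theorem 8 are built by hand. In high dimension, means drawn at random from a fine grid behave in the same way.

**Theorem 12 (Random means).** *Fix $\beta\in(0,1)$ with $1/\beta\notin\mathbb N$, and let $s=\lceil1/\beta\rceil$. Set $\delta=1/\ln K$ and $M=\lceil K^\beta/\delta\rceil$, and let $8\ln K\le d\le K^{O(1)}$. Draw the means of $K$ spherical components independently and uniformly from $\{0,\delta,\dots,2M\delta\}^d$.*

*Then $K^\beta\le\mathrm{ENR}(\nu)\le3K^\beta$ with probability tending to $1$. In probability, the best recall of a $K$-tree tends to $1/s$, and the best recall of an anchored tree tends to $2^{1-s}$.*

The proof is in Appendix D.

## 6 Discussion and Conclusion

The fraction of every component that a $K$-leaf tree can retain is governed by one integer: the number of pieces into which some component must be cut. An unanchored tree keeps the largest piece. An anchored tree must keep the piece that contains the mean, and this piece can have almost no mass. From the third step on, allowing a leaf to exclude its own mean gives a strictly better guarantee.

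Several questions remain open. In unrestricted dimension, the steps are located only up to a factor $O(\ln^3K)$. In fixed dimension they are located up to constants, but these constants are large, and we do not describe the transition when $q\asymp K^{\beta_s}$. Finally, pruning hands the discarded pieces to other leaves. We have not bounded how much foreign mass a single leaf can receive.

# Supplementary Material

All distances below are $\ell_\infty$-distances.

## A Proof of Lemma 5

### A.1 Rule A

Set $\Lambda=d\cdot15^d$ and $D_d=48d\Lambda^d$. The *box* of a node is the closure of the part of its cell that lies in the enclosing cube. The *wall* of a cut is the intersection of its hyperplane with the box that it cuts.

Consider a step that cuts a box $B$ along a longest side, of length $L\ge\Delta/2$. The longest side never grows, and all cuts are made in the middle third. Hence every side of every current box has length in $[L/3,L]$. No side shorter than $\Delta/6$ is ever created, so the process ends. At the end, two cubes meeting the same box would have centers at distance less than $\Delta/2+2<\Delta$. This gives property 1 of Definition 4.

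Call an earlier cut *near* if its wall is within distance $2$ of $B$. If a cube meets $B$, then every earlier cut that split it is near, because the wall meets the cube and the cube has diameter $2$.

**Claim 1:** There are at most $\Lambda$ near cuts.

**Proof of Claim 1:** The current boxes within distance $2$ of $B$ lie in a cube of side $3L+4\le5L$. Each has volume at least $(L/3)^d$, so there are at most $15^d$ of them.

For a near cut $x_j\le\theta$, take a point $y$ of its wall within distance $2$ of $B$. Follow $y$ into the lower child, and then down to a current box containing $y$. This box has upper endpoint $\theta$ on axis $j$. No path uses the same threshold twice on one axis, so the box and the axis determine the cut. $\square$

Define $b_0=K$ and
$$b_{i+1}=\frac{D_d}\Delta\,b_i^{\,1-1/(d-i)}\qquad(0\le i<s).$$

**Claim 2:** The thresholds can be chosen so that no cube is split twice along one axis, and so that each cut gives at most $b_i$ cubes their $i$-th split, for all $1\le i\le s$.

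**Proof of Claim 2:** Assume this holds for all earlier cuts. For $0\le i<s$, let $n_i$ count the cubes that meet $B$ and have been split exactly $i$ times. We bound $n_i$ in two ways.

First, for $i\ge1$ the last split of such a cube came from a near cut. Thus $n_i\le\Lambda b_i$, which also holds for $i=0$.

Second, fix $i$ near cuts on distinct axes, and consider the cubes meeting $B$ that were split by all of them. Their centers differ by at most $2$ on these axes. They are therefore $\Delta$-separated on the other $d-i$ axes, where they range over intervals of length at most $L+2$. Summing over the choices of cuts,
$$n_i\le\Lambda^i\Big(1+\frac{L+2}\Delta\Big)^{d-i}\le\Lambda^i\Big(\frac{4L}\Delta\Big)^{d-i}.$$
Combining the two bounds with exponents $1-\frac1{d-i}$ and $\frac1{d-i}$ gives
$$\frac{n_i}L\le(\Lambda b_i)^{1-1/(d-i)}\,\frac{4\Lambda^{i/(d-i)}}\Delta\le\frac{4\Lambda^d}\Delta\,b_i^{\,1-1/(d-i)}=\frac{b_{i+1}}{12d}.$$

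Draw $\theta$ uniformly from the middle third. A given cube is split with probability at most $6/L$. By Markov's inequality, more than $b_{i+1}$ of the $n_i$ cubes are split with probability at most $1/(2d)$. Since $s\le d$, these events have total probability at most $1/2$.

The probability that $\theta$ is within $2$ of the threshold of a near cut on the same axis is at most $12\Lambda/L\le24\Lambda/\Delta<1/2$. Some $\theta$ avoids all of these events, and it preserves both properties. $\square$

Claim 2 gives property 3. For property 2, it suffices to show $b_s<1$. If $s=d$, then $b_d=D_d/\Delta<1$. If $s<d$, the recursion reads
$$\frac{\ln b_{i+1}}{d-i-1}=\frac{\ln b_i}{d-i}-\frac{\ln(\Delta/D_d)}{d-i-1}.$$
Summing over $0\le i<s$ gives
$$\frac{\ln b_s}{d-s}=\frac1d\Big(\ln K-\frac{\ln(\Delta/D_d)}{\beta_s(d)}\Big)<0 .$$
This proves part (A).

### A.2 Rule B

We describe steps with $m-a\ge\Delta/2$. The other steps have $b-m\ge\Delta/2$ and are treated by reflection. The hypothesis implies $\Delta\ge32$, so a draw with $E<\Delta/4$ satisfies
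$$a+4\le\theta<m-4\le b-4.\tag{1}$$
Each child therefore meets a cube. Until the run aborts, each cube meets at most $s$ leaves. There are thus at most $sK$ leaves and at most $sK$ draws. The probability that some draw has $E\ge\Delta/4$ is at most $sKe^{-\lambda\Delta/4}=1/4$.

**Claim 3:** For $n\ge1$, a given cube $Q_k$ is split at least $n$ times with probability at most $(2e\lambda\log_2(2K))^n$.

**Proof of Claim 3:** Call a draw at node $t$ on axis $j$ a *trial* if $k\in N(t)$ and $\theta\ge\mu_j^{(k)}-1$. Call a trial a *hit* if also $\theta\le\mu_j^{(k)}+1$. Every split of $Q_k$ is a hit. Given the past, and given that the present draw is a trial, memorylessness bounds the probability of a hit by $1-e^{-2\lambda}\le2\lambda$.

Let $\Psi=\sum_t\log_2|N(t)|$, where the sum is over the current leaves that meet $Q_k$. This quantity starts at $\log_2K$ and is never negative. As long as the run continues, it changes as follows.

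- A hit raises $\Psi$ by at most $\log_2K$.
- After a trial that is not a hit, only the lower child meets $Q_k$. By (1), every cube meeting that child has its center strictly below the median. Hence $\Psi$ drops by at least $1$.
- No other draw raises $\Psi$.

So at most $n\log_2K$ trials that are not hits precede the $n$-th hit. If $n$ hits occur, they occur among the first $J=\lfloor n\log_2(2K)\rfloor$ trials. This has probability at most $\binom Jn(2\lambda)^n\le(2e\lambda\log_2(2K))^n$. $\square$

For $n=s$ this bound is at most $1/(2K)$, because $8e<22$. By a union bound, the run aborts with probability at most $3/4$. Otherwise it ends with properties 1 and 2.

For property 3, suppose that an ancestor of $t$ split $Q_k$ at threshold $\theta'$ on the axis $j$ used at $t$. If $t$ is on the upper side of that cut, then $a\ge\theta'-1\ge\mu_j^{(k)}-2$. Both kinds of steps have $a+4\le\theta\le b-4$, so $\theta\ge\mu_j^{(k)}+2$. Similarly, $\theta\le\mu_j^{(k)}-2$ if $t$ is on the lower side. In either case, $t$ does not split $Q_k$. This proves part (B). $\blacksquare$

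## B Proof of Theorem 7

In case (A), take $w=w_d$. In case (B), first restrict to at most $K^2$ axes that include a $q$-separating axis for each pair of means, and take $w=w_{K^2}$. By Assumption 1 and a union bound, $\nu^{(k)}(Q_k)\ge1-\eta$ for all $k$. Lemma 5 provides an $s$-dissection, where Rule B is repeated until it succeeds.

By property 1, the $K$ marked leaves are distinct. Pruning only removes constraints from their cells, so it yields a $K$-tree in which $B_k$ contains the cell marked for $k$. Since $Q_k$ meets at most $s$ leaves, the best of them has mass at least $(1-\eta)/s$.

For the anchored version, follow the path of $\mu^{(k)}$. A node that does not split $Q_k$ leaves the intersection of the current cell with $Q_k$ unchanged. The marked cell therefore contains $Q_k\cap H_1\cap\dots\cap H_n$, where $n\le s-1$ and each halfspace $H_i$ contains $\mu^{(k)}$. By symmetry, $\nu^{(k)}(H_i)\ge1/2$. By property 3, the halfspaces use distinct axes. If the coordinates are independent or $n\le1$, the cell has mass at least $2^{-n}-\eta\ge2^{1-s}-\eta$. $\blacksquare$

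## C Proof of Theorem 8

Fix an integer $M\ge2$. A finite set $P\subset\mathbb Z^d$ is *$0$-blocked* if it is nonempty. For $r\ge1$, it is *$r$-blocked* if $|P|\ge2$ and the following two conditions hold for every axis $j$ on which $P$ is not constant.

- The projection of $P$ to axis $j$ consists of at least $M+1$ consecutive integers.
- For every $z$ in this projection, the slice $\{x\in P:x_j=z\}$ contains an $(r-1)$-blocked set.

Claims 4 and 5 show that blocked sets are hard to explain, and Claim 6 constructs them. In Claims 4 and 5, $P$ is $r$-blocked, $\delta\in(0,1]$, $\delta M\ge6(r+1)$, and the means include the points of $\delta P$. We identify the points of $P$ with the corresponding labels.

### C.1 Arbitrary trees

**Claim 4:** For spherical components, every $K$-tree has recall at most $\frac1{r+1}+\delta$. This holds even if nodes may test whether $x_j$ lies in an interval.

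**Proof of Claim 4:** If the recall is at most $\frac1{r+1}$, there is nothing to prove. Otherwise, take any $\rho$ with $\frac1{r+1}<\rho<\mathrm{Rec}(T,\nu)$.

For a nonempty $G\subset P$, let $I(G)$ be the set of axes on which $G$ is constant. All components in $G$ have the same marginal $\gamma_G$ on these axes. Define the *available mass*
$$m(G)=\gamma_G\Big(\bigcup_{k\in G}\mathrm{proj}_{I(G)}B_k\Big),$$
with $m(G)=1$ if $I(G)$ is empty. Projecting to a subset of $I(G)$ instead can only increase this quantity. We show by induction on $i$ that
$$m(G)\ge(i+1)\rho-i\delta\qquad\text{for every }i\text{-blocked }G\subset P.\tag{2}$$
For $i=0$, we have $m(G)\ge\nu^{(k)}(B_k)>\rho$ for any $k\in G$. For $i\ge1$, it suffices to find an $(i-1)$-blocked $G'\subset G$ with $m(G')\le m(G)-\rho+\delta$.

Write $I=I(G)$. Say that a node *divides* $G$ if both of its subtrees contain labels from $G$. Walk down from the root, always entering a subtree that contains a label from $G$. Stop at the first node $t$ that is a leaf or divides $G$ along an axis outside $I$.

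Let $U$ be the union of the sets $\mathrm{proj}_IB_k$ over the labels $k\in G$ in the subtree of $t$. Let $V$ be the same union over the other labels in $G$. A label of the first kind is separated from a label of the second kind at a proper ancestor of $t$. This ancestor divides $G$, so it uses an axis in $I$. Hence $U$ and $V$ are disjoint. With $u=\gamma_G(U)$ and $v=\gamma_G(V)$, we obtain
$$m(G)=u+v,\qquad u>\rho .$$
We distinguish two cases.

**Case 1: $t$ is a leaf.** Choose a slice of $G$ that does not contain the label of $t$, and an $(i-1)$-blocked set $G'$ in it. Then $m(G')\le v\le m(G)-\rho$.

**Case 2: $t$ divides $G$ along an axis $j\notin I$.** The test at $t$ has at most two boundary points. At most $4(r+1)/\delta+2\le M$ integers $z$ have $\delta z$ within distance $r+1$ of one of them. So the projection of $G$ to axis $j$ contains some $z^*$ that is not among these integers.

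Let $S\subset\mathbb R$ be the side of the test that does not contain $\delta z^*$. Put $g(z)=\mathbb P(\delta z+Z\in S)$, where $Z\sim\mathcal N(0,\pi/2)$. By Markov's inequality,
$$u\,g(z^*)\le\mathbb P(|Z|\ge r+1)\le\frac1{r+1}<\rho .$$
Now suppose that a label $k\in G$ with $j$-th coordinate $z$ lies in the $S$-subtree of $t$. Independence of the coordinates gives
$$\rho<\nu^{(k)}(B_k)\le u\,g(z).\tag{3}$$
Such a label exists because $t$ divides $G$. Thus $ug$ takes values both below and above $\rho$ on the projection of $G$.

The set $S$ is an interval or the complement of one, and the density of $Z$ is at most $1$. Hence $|g(z+1)-g(z)|\le\delta$. The projection of $G$ has no gaps, so it contains some $z_0$ with
$$\rho-\delta\le u\,g(z_0)\le\rho .$$
Let $G'$ be an $(i-1)$-blocked set in the slice of $G$ at $z_0$. By (3), no label of $G'$ lies in the $S$-subtree of $t$. After projection to the axes $I\cup\{j\}\subset I(G')$, all cells of $G'$ therefore lie in $(U\times S^c)\cup(V\times\mathbb R)$. It follows that
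$$m(G')\le u\,(1-g(z_0))+v\le m(G)-\rho+\delta .$$

This proves (2). Taking $G=P$ gives $1\ge(r+1)\rho-r\delta$, so $\rho\le\frac1{r+1}+\delta$. Now let $\rho$ increase to the recall. $\square$

### C.2 Anchored trees

**Claim 5:** For spherical components, every anchored tree has recall at most $(\frac12+\delta)^r$. If $r\ge2$, there is a positive definite covariance matrix with diagonal $\pi/2$ such that, for Gaussian components with this covariance, every anchored tree has recall at most $\delta$.

**Proof of Claim 5:** Consider the cut $x_j\le\theta$ at the lowest common ancestor of the leaves of $P$. The tree is anchored, so $\delta P$ has points on both sides of this cut. Hence the projection of $P$ to axis $j$ contains integers $z$ and $z+1$ with $\delta z\le\theta<\delta(z+1)$. For every $k$ in slice $z$,
$$B_k\subset\{x:x_j-\mu_j^{(k)}<\delta\},$$
and for every $k$ in slice $z+1$,
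$$B_k\subset\{x:x_j-\mu_j^{(k)}>-\delta\}.$$

Choose either slice, pass to an $(r-1)$-blocked subset, and repeat. The subset is constant on axis $j$, so later rounds use other axes. After $r$ rounds, we obtain a component whose cell lies in $r$ such halfspaces. They use distinct axes and have orientations of our choice. For a spherical component, they are independent events of probability at most $\frac12+\delta$ each.

For the second statement, give every pair of coordinates the same correlation $\tau\in(0,1)$, and choose opposite orientations in the first two rounds. The recall is then at most $\mathbb P(Z_1<\delta,\ Z_2>-\delta)$, where $Z_1,Z_2\sim\mathcal N(0,\pi/2)$ have correlation $\tau$. As $\tau\to1$, this probability tends to $\mathbb P(|Z|<\delta)\le2\delta/\pi<\delta$. $\square$

### C.3 Construction of blocked sets

**Claim 6:** There are $r$-blocked sets with pairwise distances at least $M$

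1. of size $(2M)^r$ in dimension $2Mr$;
2. of size $O_d(M^{1/\beta_r(d)})$ in every dimension $d>r$.

**Proof of Claim 6:** For part 1, let $F$ consist of the $2M$ cyclic shifts of the vector $(0,1,\dots,2M-1)$. On each axis, every value from $0$ to $2M-1$ occurs exactly once. Two vectors whose shifts differ by $t$ differ by $t$ on one axis and by $2M-t$ on another, so their distance is at least $M$. Each slice of $F^r$ is a copy of $F^{r-1}$ with some constant axes added. By induction, $F^r$ is $r$-blocked.

For part 2, put $h=\sum_{i=d-r}^{d-1}1/i$, so that $dh=1/\beta_r(d)$. By induction on $r$, we construct a set $P$ with
$$P\subset\{0,\dots,L\}^d,\qquad L=O_d(M^{1+h}),\qquad|P|=O_d(M^{dh}).$$
For $r=0$, we have $h=0$ and take the origin. For $r=1$ and $d=2$, we have $h=1$ and take
$$P=\big\{\big((M+1)a+b,\ (M+1)b+a\big):a,b\in\{0,\dots,M\}\big\}.$$
Both projections equal $\{0,\dots,(M+1)^2-1\}$. If two distinct pairs satisfy $|a-a'|\ge|b-b'|$, their first coordinates differ by at least $M$. Otherwise their second coordinates do.

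Now let $d\ge3$ and $r\ge1$. Let $P'\subset\{0,\dots,L'\}^{d-1}$ be the set for $(r-1,d-1)$, whose parameter is $h'=h-\frac1{d-1}$. Set
$$W=L'+M,\qquad n=\lceil M^{1/(d-1)}\rceil,\qquad L=dnW,$$
and choose distinct vectors $v_0,\dots,v_{M-1}\in\{0,\dots,n-1\}^{d-1}$. For each $j\in[d]$ and $z\in\{0,\dots,L\}$, place a copy of $P'$ in the hyperplane $x_j=z$. Translate its other $d-1$ coordinates by
$$Wv_{z\bmod M}+(j-1)nW\cdot(1,\dots,1).$$
These coordinates then lie in $[(j-1)nW,\ jnW-M]$. Let $P$ be the union of all copies.

Every projection of $P$ equals $\{0,\dots,L\}$, and every slice contains a copy of $P'$. So $P$ is $r$-blocked. Two different copies $(j,z)$ and $(j',z')$ are at distance at least $M$:

- If $j\ne j'$, they are separated on any third axis.
- If $j=j'$ and $z\equiv z'\pmod M$, they are separated on axis $j$.
- Otherwise, their translations differ by at least $W$ on some axis, which leaves a gap of at least $W-L'=M$.

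Finally, $L=O_d(M^{1/(d-1)+1+h'})=O_d(M^{1+h})$, and
$$|P|=d(L+1)|P'|=O_d\big(M^{1+h+(d-1)h'}\big)=O_d(M^{dh}).\qquad\square$$

To finish the proof of the theorem, take $M=\lceil q/\delta\rceil\le2q/\delta$. For a suitable $C_d$, Claim 6 gives an $r$-blocked set $P$ with $|P|\le K$. Use $\delta P$ as means, and add $K-|P|$ further means far from these and from each other. Then $\mathrm{ENR}(\nu)\ge\delta M\ge q\ge6(r+1)$, and Claims 4 and 5 give the three bounds. $\blacksquare$

## D Proof of Theorem 12

Write the set of means as $\delta P$. Two independent uniform elements of $\{0,\dots,2M\}$ differ by at least $M$ with probability $(M+1)(M+2)/(2M+1)^2\ge1/4$. So some pair of means is closer than $\delta M$ with probability at most $K^2(3/4)^d$. This tends to $0$ because $d\ge8\ln K$. Outside this event, and for large $K$,
$$K^\beta\le\delta M\le\mathrm{ENR}(\nu)\le2\delta M\le3K^\beta .$$

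Let $r=s-1$, so that $r\beta<1$. The probability that some combination of values on some $r$ axes is missing from $P$ is at most
$$\big(d(2M+1)\big)^r\exp\Big(-\frac K{(2M+1)^r}\Big)\to0 .$$
Suppose that none is missing. Then every projection of $P$ equals $\{0,\dots,2M\}$. Moreover, every slice shows all combinations of values on any $r-1$ of the remaining axes. By induction, $P$ is $r$-blocked.

Claims 4 and 5 now bound the two recalls from above by $1/s+\delta$ and $(\frac12+\delta)^{s-1}$, where $\delta\to0$. Since $\beta>1/s$, Theorem 7(B) applies for every fixed $\eta$ and large $K$, and gives the matching lower bounds. $\blacksquare$
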